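\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hB}{\widehat{\mathbf{B}}_{0}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbP}{\mathbb{P}}
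\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathrm{T}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{An elementary proof of the error bounds for a tensor based varying-coefficient model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-modal neuroimaging studies often follow a tensor-valued response and tensor-valued covariates over time. For such data, Guha Niyogi, Lindquist and Maiti introduced a varying-coefficient model, fitted by penalized least squares over B-spline coefficient tensors of low CP rank. Their main theorem bounds the prediction and estimation errors. Its proof relies on trace duality, perturbation of singular values and a tail bound for locally stationary time series. Here, we obtain the same bounds from the triangle inequality and Markov's inequality, with no assumption on the dependence among the errors. We also examine what remains true when the lower bound on the eigenvalues of the design grows with the sample size, and we give short proofs of a finite-sample oracle inequality and of a rate for the coefficient functions.
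\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} brain images are recorded together with a second signal, such as eye movements, each subject contributes two arrays that change over time. Regressing one on the other involves a very large number of coefficient functions. Guha Niyogi, Lindquist and Maiti \cite{GLM} handled this by joining the varying-coefficient model of \cite{HT} to the tensor-on-tensor regression of \cite{Lock}. They expand the functions in B-splines, restrict the CP rank of the tensor of spline coefficients, and add a quadratic penalty. Their Theorem 1 bounds the prediction and estimation errors of the resulting estimator.

For matrices, a ridge penalty was combined with a rank constraint in \cite{MZ}, and oracle inequalities for reduced-rank estimators were obtained in \cite{BSW,Klopp,CDC}. The proof in \cite{GLM} adapts \cite[Theorem 5]{BSW}. It expands the squared loss, bounds the cross term by the duality of the operator and nuclear norms, treats the penalty with a trace inequality and Weyl's inequalities, and absorbs several terms into the left-hand side. It then controls the projected noise by a tail bound for dependent errors, for which it refers to \cite{Ding}. Later guarantees for tensor regression, such as \cite{QZ,LYZ}, concern other estimators, and we know of no other proof of the theorem.

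This article makes two contributions. First, we prove the theorem without any of the steps just listed. The residual of the estimator is at most that of the true tensor plus a penalty term. By the triangle inequality, the prediction error is then at most of the order of the total noise, and Markov's inequality finishes the proof. Second, we settle some questions of scope: we treat a growing eigenvalue bound, give counterexamples to the unrestricted extension, and recover the other bounds of \cite{GLM}. The individual tools are not new. Comparing residuals is a standard device for least squares. For the supplementary results we use the basic inequality of \cite{BSW} in the unsquared form of \cite[Theorem 2(ii)]{Klopp}, and the martingale decomposition of \cite{Wu}.

Section \ref{sec:notation} fixes the notation and Section \ref{sec:model} recalls the model. The results are stated in Section \ref{sec:theory} and discussed in Section \ref{sec:discussion}. The appendix contains the proofs; that of the main theorem consists of Lemma \ref{lem:triangle} and the subsection ``Proof of Theorem 1''.

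\section{Basic notations, definitions and properties}
\label{sec:notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A tensor $\sfC\in\bbR^{H\times P\times Q}$ is identified with the $HP\times Q$ matrix $\bC$ obtained by merging its first two modes. Its CP rank, $\rank(\sfC)$, is the least number of outer products of vectors that sum to $\sfC$. The largest of the operator norms of its three unfoldings is denoted by $\sigma_{1}(\sfC)$.

Let $\sB(t)=(\bbB_{1}(t),\cdots,\bbB_{H}(t))^{\tp}$ be the B-splines of fixed degree $v$ on $[0,1]$ with $K_{N}$ interior knots, so that $H=K_{N}+v+1$. They are nonnegative and sum to one, each is supported on at most $v+1$ knot intervals, and at most $v+1$ of them are nonzero at any point \cite[Ch.~IX]{deBoor}. Hence
\begin{equation}
\label{eq:xi}
\xi:=\max_{h}\sup_{t}\bbB_{h}(t)\geq 1/(v+1).
\end{equation}
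The basis is also stable: $\max_{h}|c_{h}|\leq D_{v}\sup_{t}|\sum_{h}c_{h}\bbB_{h}(t)|$, where $D_{v}$ depends only on $v$ \cite[Ch.~XI]{deBoor}.

\section{Tensor-on-tensor functional regression}
\label{sec:model}
As in the theory of \cite{GLM}, we merge the modes of the covariate into one index $p\leq P$ and those of the response into one index $q\leq Q$. Subject $i\leq N$ is observed at times $t_{i1},\cdots,t_{iJ}$, and
\begin{equation}
y_{iq}(t)=\sum_{p=1}^{P}x_{ip}(t)\beta_{pq}(t)+\epsilon_{iq}(t).
\end{equation}
The $\beta_{pq}$ are fixed smooth functions, approximated uniformly by splines $\sum_{h}b_{hpq}\bbB_{h}$ whose coefficient tensor $\sfB_{0}=(b_{hpq})$ has known rank $R_{0}\geq1$. These splines are uniformly bounded, so by stability there is a constant $b$, independent of $N$ and $J$, with
\begin{equation}
\label{eq:b}
|b_{hpq}|\leq b\qquad\text{for all }h,p,q.
\end{equation}

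Let $\bY$ be the $NJ\times Q$ matrix of responses, and let $\bZ$ be the $NJ\times HP$ matrix with entries $x_{ip}(t_{ij})\bbB_{h}(t_{ij})$. Thus $\bZ\bC$ is the contracted product written $\langle\sfZ,\sfC\rangle$ in \cite{GLM}. Put
\[
\bE=\bY-\bZ\bB_{0}=\bE_{\epsilon}+\bR,
\]
where $\bE_{\epsilon}$ holds the errors $\epsilon_{iq}(t_{ij})$ and $\bR$ comes from the spline remainder. The analysis in \cite{GLM} takes $\bR=0$; see Equation (4) there.

The estimator $\widehat{\sfB}_{0}$ is a minimizer, over tensors of rank at most $R_{0}$, of
\begin{equation}
\label{eq:loss}
NJ\,\sQ(\sfB)=\|\bY-\bZ\bB\|^{2}+\langle\bB,\bW\bB\rangle,
\qquad
\bW=NJ\,\bI_{P}\otimes(\theta\boldsymbol{\Gamma}+\phi\bI_{H}),
\end{equation}
where $\theta,\phi\geq0$ and $\boldsymbol{\Gamma}=\int\sB''(t)\sB''(t)^{\tp}dt$. The matrix $\bW$ is positive semidefinite, with largest eigenvalue $\kappa=NJ(\theta\lambda_{\max}(\boldsymbol{\Gamma})+\phi)$. The estimated coefficient functions are $\widehat{\beta}_{pq}=\sum_{h}\widehat{b}_{hpq}\bbB_{h}$.

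\section{Theory}
\label{sec:theory}
\subsection{Error bounds for the coefficient tensor}
Fix $a,\tau>0$. Throughout, a constant is a quantity that does not depend on $N$ or $J$. We need two conditions.
\begin{enumerate}
\item[(A1)] $\Lambda:=\lambda_{\min}(\bZ^{\tp}\bZ)>\lambda>0$.
\item[(A2)] Every entry $e$ of $\bE$ satisfies $\E|e|^{s}\leq m^{s}$, for constants $m$ and $s\geq2$ with $a\tau\leq s(\tau+1/2)$.
\end{enumerate}
\begin{remark}
Theorem 1 of \cite{GLM} assumes the conditions (C4) and (C6) of that paper. Condition (A1) is part of (C6). The number $\tau$ is taken small in \cite[Lemma 2]{GLM}, and once $(a-2)\tau\leq1$ we may choose $s=2$. Then (A2) is the second moment requirement of (C4), understood uniformly in time. If the errors have bounded moments of order $a\geq2$, the choice $s=a$ allows every $\tau$. The rest of (C4), namely centering, independence of subjects, local stationarity and decay of dependence, is not needed. For bounded covariates the entries of $\bR$ are bounded, so keeping the spline remainder does not affect (A2).
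\end{remark}

As in \cite{GLM}, let $\mu=\kappa\sqrt{2R_{0}}$ and $\sC(\delta)=1+2/\delta$, and suppose that $\delta>0$ satisfies
\begin{equation}
\label{eq:delta}
2\mu\,\sC(\delta)\leq\lambda^{2}.
\end{equation}
With the convention $1/0=\infty$, define
\begin{equation}
\label{eq:Psi}
\Psi(\sfC)=\left(\sC(\delta)^{-1}-2\mu\lambda^{-2}\right)^{-1}
\left\{4\mu\sigma_{1}^{2}(\sfC)+2R_{0}(1+\delta)Q^{2}\xi^{2}N^{2\tau+2}J\right\}.
\end{equation}
Part (a) below is Theorem 1 of \cite{GLM}. Part (b) extends it to a varying $\lambda$.

\begin{theorem}
\label{thm:tensor}
Assume (A1), (A2) and (\ref{eq:delta}).

(a) Let $\lambda$ be a constant. There is a constant $C_{a}$ such that, for all $N$ and $J$, with probability at least $1-C_{a}N^{-a\tau}$,
\begin{align}
\|\bZ(\hB-\bB_{0})\|^{2}&\leq\lambda^{-1}\Psi(\sfC),\label{eq:pred}\\
\|\hB-\bB_{0}\|^{2}&\leq\lambda^{-1}\Psi(\sfC)\label{eq:est}
\end{align}
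for every $H\times P\times Q$ tensor $\sfC$ with $\rank(\sfC)\leq R_{0}$.

(b) Let $\lambda$ depend on $N$ and $J$ in any way, and let the covariates be bounded by a constant $M$ in absolute value. Then the same conclusion holds with $\Psi(\sfC)$ in place of $\lambda^{-1}\Psi(\sfC)$ in (\ref{eq:pred}).
\end{theorem}

The prediction bound without the factor $\lambda^{-1}$ is the form reached in the appendix of \cite{GLM}, where it is deduced for $\sfC=\sfB_{0}$ from an oracle inequality. Theorem \ref{thm:tensor} does not need such an inequality, but one can be had in a few lines. It uses neither (\ref{eq:b}) nor a bound on the covariates. Let $\sP$ be the orthogonal projection onto the column space of $\bZ$.

\begin{proposition}
\label{prop:oracle}
Under (A1), for every $\delta>0$ and every $\sfC$ with $\rank(\sfC)\leq R_{0}$,
\begin{equation}
\label{eq:oracle}
\|\bZ(\hB-\bB_{0})\|^{2}\leq\Big(\sC(\delta)+\frac{\mu}{2\Lambda}\Big)
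\left\{\|\bZ(\bC-\bB_{0})\|^{2}+4\mu\sigma_{1}^{2}(\sfC)+2\delta\|\sP\bE\|^{2}\right\}.
\end{equation}
If (A2) and (\ref{eq:delta}) also hold and $\lambda^{2}\leq4\Lambda$, then with probability at least $1-\{m(v+1)\}^{s}N^{-a\tau}$,
\[
\lambda\|\hB-\bB_{0}\|^{2}\leq\|\bZ(\hB-\bB_{0})\|^{2}\leq\Psi(\sfB_{0}).
\]
\end{proposition}

\begin{remark}
The argument in \cite{GLM} uses the inequality $\|\bA\|\leq\lambda^{-1}\|\bZ\bA\|$, which holds for all $\bA$ exactly when $\lambda^{2}\leq\Lambda$. Proposition \ref{prop:oracle} covers this range, and Theorem \ref{thm:tensor} has no such restriction.
\end{remark}

\subsection{Scope of the conditions}
One family of examples shows that the bounds cannot hold uniformly in $\lambda$ and $\sfB_{0}$. Let $H=P=Q=R_{0}=R$ divide $N$ and $J$. Take as basis the indicators of $R$ equal subintervals, with $J/R$ common observation times in each. For each $p$, let $N/R$ subjects have the covariate vector $\gamma\be_{p}$ at all times, where $\be_{p}$ is the $p$-th unit vector. Then $\bZ$ is the Kronecker product of the covariate and basis matrices, and $\bZ^{\tp}\bZ=\Lambda\bI$ with $\Lambda=\gamma^{2}NJ/R^{2}$. Choose
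\[
\bE=0,\quad \sfB_{0}=b\sum_{r=1}^{R}\be_{r}\circ\be_{r}\circ\be_{r},\quad
\theta=0,\quad\phi=\frac{\Lambda}{NJ},\quad\lambda=\frac{\Lambda}{2},\quad\delta=2.
\]
Conditions (C4) and (C6) of \cite{GLM} hold, and $\sigma_{1}(\sfB_{0})=b$. The loss (\ref{eq:loss}) equals $\Lambda(\|\bB-\bB_{0}\|^{2}+\|\bB\|^{2})$, so $\hB=\bB_{0}/2$. The left-hand sides of (\ref{eq:pred}) and (\ref{eq:est}) are therefore $\Lambda Rb^{2}/4$ and $Rb^{2}/4$. If $\Lambda\geq32\sqrt{2R}$, then $2\mu\lambda^{-2}\leq1/4$, so (\ref{eq:delta}) holds and
\begin{equation}
\label{eq:example}
\lambda^{-1}\Psi(\sfC)\leq32\sqrt{2R}\,\sigma_{1}^{2}(\sfC)+48R^{5}N^{2\tau+1}\gamma^{-2}.
\end{equation}
Now let $N\to\infty$ with $R$ fixed.
\begin{enumerate}
\item If $R=b=\gamma=1$ and $J/N^{2\tau}\to\infty$, then (\ref{eq:pred}) fails for $\sfC=\sfB_{0}$. So the factor $\lambda^{-1}$ cannot be restored in part (b).
\item If $b\gamma=N^{\tau+1}$, the last term of (\ref{eq:example}) is $o(b^{2})$. Then (\ref{eq:est}) fails for $\sfC=0$, and also for $\sfC=\sfB_{0}$ when $R>2^{15}$. Taking $b=1$ shows that part (b) needs a restriction on the covariates. Taking $\Lambda$ constant shows that part (a) would fail if the coefficient functions could grow freely with $N$.
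\end{enumerate}

\subsection{Convergence rate for the coefficient functions}
The dependence among the errors matters only when one wants a bound that tends to zero. Let $f_{T}$ be the density of the observation times, and let $P$ and $Q$ be fixed.
\begin{enumerate}
\item[(A3)] The density $f_{T}$ is bounded, the knot intervals have length $O(1/H)$, and $\sup_{t}|\beta_{pq}(t)-\sum_{h}b_{hpq}\bbB_{h}(t)|=O(K_{N}^{-(v+1)})$ for all $p,q$.
\item[(A4)] The errors are centered, square integrable, independent across subjects and independent of $\bZ$. For each $i$ and $q$, $\epsilon_{iq}(t_{ij})$ is a function of i.i.d.\ innovations $(\cdots,\eta_{j-1},\eta_{j})$. Replacing $\eta_{j-k}$ by an independent copy changes it by at most $\Delta_{k}$ in $L^{2}$, where $\Theta=\sum_{k\geq0}\Delta_{k}$ is a finite constant.
\end{enumerate}

\begin{theorem}
\label{thm:function}
Under (A1), (A3) and (A4), for every $z>1$, with probability at least $1-1/z$,
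\begin{equation}
\label{eq:function}
\sum_{p,q}\int_{0}^{1}|\widehat{\beta}_{pq}(t)-\beta_{pq}(t)|^{2}f_{T}(t)dt
=O\left\{\frac{z}{\lambda}+\frac{\mu^{2}}{\lambda^{2}}+\frac{\|\bR\|^{2}}{H\lambda}+K_{N}^{-2(v+1)}\right\}.
\end{equation}
The implied constant does not depend on $z$, $\lambda$ or $\mu$.
\end{theorem}

\begin{remark}
In the setting of \cite{GLM} we have $\bR=0$, $\lambda$ is constant, and $\mu$ is bounded by (\ref{eq:delta}). If $(a-1)\tau\leq1$, the choice $z=N^{a\tau}$ gives $O\{\lambda^{-1}Q\xi N^{\tau+1}\sqrt{J}+K_{N}^{-2(v+1)}\}$, which implies the bound in Theorem 2 of \cite{GLM}. We claim this only under (A3) and (A4), which go beyond the literal conditions of that paper. They make explicit the knot spacing and smoothness behind its spline approximation, and the independence of errors and design. They also require summable dependence, which corresponds to a decay exponent $\kappa_{0}>1$ in (C4).

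If instead $\lambda$ has order $NJ/H$ and the covariates are bounded, then $\|\bR\|^{2}=O(NJK_{N}^{-2(v+1)})$. In that case (\ref{eq:function}) becomes $O\{zH/(NJ)+\mu^{2}/\lambda^{2}+K_{N}^{-2(v+1)}\}$, the familiar sum of variance, shrinkage bias and approximation error.
\end{remark}

\section{Discussion}
\label{sec:discussion}
The main theorem has a short proof because the noise term in (\ref{eq:Psi}) exceeds the expected total squared error by a factor of order at least $N^{2\tau+1}$. No cancellation among the errors is needed to reach it. For the same reason, the theorem does not by itself give consistency: with bounded covariates $\lambda=O(NJ)$, and the right-hand side of (\ref{eq:est}) diverges. Theorem \ref{thm:function} supplies a bound that can tend to zero.

The proof also asks little of the estimator. This is useful because tensors of bounded CP rank need not form a closed set \cite{dSL}, so that a minimizer may not exist. Part (a) of Theorem \ref{thm:tensor} uses only $\sQ(\widehat{\sfB}_{0})\leq\sQ(\sfB_{0})$, and part (b) uses only $\sQ(\widehat{\sfB}_{0})\leq\sQ(0)$. The latter holds after any exact update of one factor matrix, since that factor could be set to zero. Part (b) therefore applies to the iterates of the alternating least squares method used in \cite{GLM}.

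\appendix[Proof of Theorems 1 and 2 and Proposition 1]

\subsection{Technical lemmas}
Theorem \ref{thm:tensor} uses only the first lemma.

\begin{lemma}
\label{lem:triangle}
$\|\bZ(\hB-\bB_{0})\|\leq2\|\bE\|+\min\{\sqrt{\kappa}\,\|\bB_{0}\|,\ \|\bZ\bB_{0}\|\}$.
\end{lemma}
\begin{IEEEproof}
The penalty is nonnegative, so comparing the loss at $\hB$ with the loss at $\bB_{0}$ and at $0$ gives
\[
\|\bY-\bZ\hB\|^{2}\leq\|\bE\|^{2}+\kappa\|\bB_{0}\|^{2},
\qquad
\|\bY-\bZ\hB\|\leq\|\bY\|\leq\|\bE\|+\|\bZ\bB_{0}\|.
\]
Now apply the triangle inequality to $\bZ(\hB-\bB_{0})=\bE-(\bY-\bZ\hB)$.
\end{IEEEproof}

The next two lemmas serve the supplementary results. Lemma \ref{lem:basic} adds a quadratic penalty to the argument of \cite{BSW,Klopp}, and Lemma \ref{lem:noise} follows \cite{Wu}.

\begin{lemma}
\label{lem:basic}
Under (A1), for every $\sfC$ with $\rank(\sfC)\leq R_{0}$,
\[
\|\bZ(\hB-\bB_{0})\|\leq\|\bZ(\bC-\bB_{0})\|+2\|\sP\bE\|+2\kappa\Lambda^{-1/2}\|\bC\|.
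\]
\end{lemma}
\begin{IEEEproof}
Put $\bU=\bZ(\hB-\bB_{0})$ and $\bV=\bZ(\bC-\bB_{0})$, so that $\|\hB-\bC\|\leq\Lambda^{-1/2}\|\bU-\bV\|$. The inequality $\sQ(\widehat{\sfB}_{0})\leq\sQ(\sfC)$ and the convexity of the penalty give
\begin{align*}
\|\bU\|^{2}-\|\bV\|^{2}
&\leq2\langle\bE,\bU-\bV\rangle+2\langle\bW\bC,\bC-\hB\rangle\\
&\leq2\left(\|\sP\bE\|+\kappa\Lambda^{-1/2}\|\bC\|\right)(\|\bU\|+\|\bV\|).
\end{align*}
Divide by $\|\bU\|+\|\bV\|$; if this is zero, the claim is trivial.
\end{IEEEproof}

\begin{lemma}
\label{lem:noise}
Under (A4), $\E\|\sP\bE_{\epsilon}\|^{2}\leq\Theta^{2}HPQ$.
\end{lemma}
\begin{IEEEproof}
Fix $i$ and $q$. Write $\epsilon_{j}=\epsilon_{iq}(t_{ij})$, let $\epsilon_{j}^{(k)}$ be its version with $\eta_{j-k}$ replaced, and let $\sF_{l}$ be generated by $(\cdots,\eta_{l-1},\eta_{l})$. Then $\epsilon_{j}=\sum_{k\geq0}d_{jk}$ in $L^{2}$, where
\[
d_{jk}=\E(\epsilon_{j}\mid\sF_{j-k})-\E(\epsilon_{j}\mid\sF_{j-k-1})=\E(\epsilon_{j}-\epsilon_{j}^{(k)}\mid\sF_{j-k}).
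\]
For fixed $k$ the $d_{jk}$ are orthogonal and have $L^{2}$ norm at most $\Delta_{k}$. Summing over $k$ by the triangle inequality gives $\E(\sum_{j}c_{j}\epsilon_{j})^{2}\leq\Theta^{2}\sum_{j}c_{j}^{2}$ for all real $c_{j}$. Since the subjects are independent, the inner product of a column of $\bE_{\epsilon}$ with a fixed unit vector has second moment at most $\Theta^{2}$. Condition on $\bZ$, and sum over the $Q$ columns and an orthonormal basis of the range of $\sP$.
\end{IEEEproof}

\subsection{Proof of Theorem 1}
Put $S=\|\bZ(\hB-\bB_{0})\|$, $n=NJQ$ and $\rho=Q\xi N^{\tau+1}\sqrt{J}$.

In case (a), (\ref{eq:delta}) gives $\kappa\leq\mu\leq\lambda^{2}$. Condition (A1) forces $HP\leq NJ$, so $\|\bB_{0}\|\leq b\sqrt{n}$ by (\ref{eq:b}). In case (b), each of the $n$ entries of $\bZ\bB_{0}$ is at most $PMb$ in absolute value, because the B-splines are nonnegative and sum to one. Lemma \ref{lem:triangle} therefore gives
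\[
S\leq2\|\bE\|+c\sqrt{n},
\]
with the constant $c=\lambda b$ in case (a) and $c=PMb$ in case (b).

As $\|\bE\|^{2}$ is a sum of $n$ squares, (A2) and the triangle inequality in $L^{s/2}$ give $(\E\|\bE\|^{s})^{1/s}\leq m\sqrt{n}$. Hence $(\E S^{s})^{1/s}\leq(2m+c)\sqrt{n}$, while $\rho\geq\sqrt{n}\,N^{\tau+1/2}/(v+1)$ by (\ref{eq:xi}). Let $\ell=\max(1,\lambda)$ in case (a) and $\ell=1$ in case (b). By Markov's inequality,
\begin{equation}
\label{eq:markov}
\bbP\left(S^{2}>\rho^{2}/\ell\right)\leq C_{a}N^{-s(\tau+1/2)}\leq C_{a}N^{-a\tau},
\qquad C_{a}=\{(2m+c)(v+1)\sqrt{\ell}\}^{s}.
\end{equation}
The first factor in (\ref{eq:Psi}) is at least one, so $\rho^{2}\leq\Psi(\sfC)$ for every $\sfC$. Outside the event in (\ref{eq:markov}) we thus have $S^{2}\leq\Psi(\sfC)/\ell$, which gives the prediction bound in both cases. The estimation bound follows from $\|\hB-\bB_{0}\|^{2}\leq S^{2}/\lambda$ and $\ell\geq1$. \hfill$\blacksquare$

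\subsection{Proof of Proposition 1}
Each unfolding of $\sfC$ has matrix rank at most $R_{0}$, so $\|\bC\|\leq\sqrt{R_{0}}\,\sigma_{1}(\sfC)$. Since $\mu=\kappa\sqrt{2R_{0}}$, the right-hand side in Lemma \ref{lem:basic} is at most
\[
1\cdot\|\bZ(\bC-\bB_{0})\|+\sqrt{2/\delta}\cdot\sqrt{2\delta}\,\|\sP\bE\|+\sqrt{\mu/(2\Lambda)}\cdot2\sqrt{\mu}\,\sigma_{1}(\sfC).
\]
The Cauchy--Schwarz inequality gives (\ref{eq:oracle}). If (\ref{eq:delta}) holds and $\lambda^{2}\leq4\Lambda$, then, as $\sC(\delta)\geq1$,
\[
\sC(\delta)+\mu/(2\Lambda)\leq\sC(\delta)+2\mu\lambda^{-2}\leq\left(\sC(\delta)^{-1}-2\mu\lambda^{-2}\right)^{-1}.
\]
Markov's inequality, applied as in (\ref{eq:markov}), shows that $\|\sP\bE\|\leq\|\bE\|\leq\rho$ with the stated probability. Taking $\sfC=\sfB_{0}$ in (\ref{eq:oracle}) and using (A1) proves the second claim. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}
By Lemma \ref{lem:noise} and Markov's inequality, $\|\sP\bE_{\epsilon}\|^{2}\leq z\Theta^{2}HPQ$ with probability at least $1-1/z$. On this event, Lemma \ref{lem:basic} with $\sfC=\sfB_{0}$, together with (A1) and (\ref{eq:b}), gives
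\[
\|\hB-\bB_{0}\|^{2}\leq\frac{12}{\lambda}\left\{z\Theta^{2}HPQ+\|\bR\|^{2}+\frac{\mu^{2}}{\lambda}b^{2}HPQ\right\}.
\]
Jensen's inequality gives $(\sum_{h}c_{h}\bbB_{h})^{2}\leq\sum_{h}c_{h}^{2}\bbB_{h}$, and $\int\bbB_{h}f_{T}=O(1/H)$ by (A3). Splitting $\widehat{\beta}_{pq}-\beta_{pq}$ into the spline $\sum_{h}(\widehat{b}_{hpq}-b_{hpq})\bbB_{h}$ and the approximation error, we find that the left-hand side of (\ref{eq:function}) is $O(\|\hB-\bB_{0}\|^{2}/H+K_{N}^{-2(v+1)})$. This proves the theorem. \hfill$\blacksquare$

\end{document}
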